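# The Computational Price of Dimension in Learning Topology from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi, Smale and Weinberger showed that the homology of a submanifold of $\mathbb R^D$ with reach $\tau$ can be learned efficiently under Gaussian noise in the normal directions, provided the noise level $\sigma$ is below about $\tau/\sqrt D$. For zero-dimensional manifolds, that is, for mixtures of Gaussians, later work removed $D$ from this condition. We show that in positive dimension $D$ can be removed statistically, but at a computational price, which we determine.

Let $1/N$ be a lower bound on the sampling density in units of the reach, and suppose $\sigma\le\tau/\log N$. Then $\mathrm{poly}(N)\,D$ samples determine the homology. We compute the homology in time $\mathrm{poly}(N,D)\,D^{O(\kappa)}$, where $\kappa=\log N/\log(\tau/\sigma)$, and we prove a lower bound of $D^{\Omega(\kappa)}$ for statistical query algorithms and low-degree tests. The algorithm learns a norm in which the noise is short and the manifold is not collapsed. The lower bound comes from a geometric construction: every closed manifold of positive dimension can be embedded, with arbitrarily large reach, so that its noisy samples share any prescribed number of moments with a single Gaussian.

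## 1 Introduction

Geometric methods in data analysis rest on a hope: if high dimensional data lie near a simple object, then the cost of finding that object should depend mostly on the object and only mildly on the space around it. Noise is the main threat to this hope. A perturbation of size $\sigma$ in each of $D$ coordinates moves a point by about $\sigma\sqrt D$, which may be far larger than the object.

Niyogi, Smale and Weinberger [1] (henceforth NSW) proposed a model in which to study the matter. A point is drawn from a submanifold, and Gaussian noise is added in the normal space at that point. If the manifold is a finite set, the result is a mixture of spherical Gaussians, and learning homology means counting clusters. NSW recover the homology when $\sigma\sqrt D$ is small compared with the reach. They liken this to Dasgupta's theorem on mixtures [3], and they note that for mixtures the noise condition had already been weakened.

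For mixtures, $D$ has disappeared from the condition altogether [4]. A mixture of $N$ spherical Gaussians of comparable weights can now be clustered in polynomial time at separation little more than $\sigma\sqrt{\log N}$ [5, 6]. This leaves two questions about manifolds.

1. Is the homology determined by a reasonable number of samples under a noise condition that does not involve $D$?
2. If so, can it be computed without a curse of dimensionality?

We answer the first question affirmatively. We answer the second negatively in two standard models of computation, and we find the order of the exponent of $D$.

A simple example shows why manifolds differ from mixtures. Put a Gaussian density of variance $\sigma^2$ on a straight line and add normal noise. The result is an isotropic Gaussian, and the line has vanished. With a slightly narrower density, the data vary less along the line than pure noise does. This deficit can cancel the moments contributed by distant parts of a manifold. We arrange such cancellations along a tree of flat pieces until an entire closed manifold is hidden.

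Most later work on Gaussian noise treats additive isotropic noise, where no deficit occurs. Balakrishnan et al. [7] give minimax rates for homology. Fefferman, Ivanov, Lassas and Narayanan [8, 9] remove the ambient dimension by principal components. Hardness results for Betti numbers, such as [10], concern a given complex and growing homological degree. We know of no earlier gap between information and computation in learning the topology of a manifold of fixed dimension.

Our methods owe much to the literature on mixtures. The trade between separation and the degree of the moments used is due to [11, 12, 13], and the semidefinite relaxation we use is that of [11, 12]. We combine it with the logarithmic objective of portfolio theory [14] and the nested complexes of Chazal and Oudot [15]. Lower bounds by moment matching in a hidden subspace originate in [16] and were extended to singular laws in [17]. They were applied to rare or separated Gaussian components in [13, 18]. The new difficulty here is that the covariances cannot be chosen freely. They are dictated by the tangent spaces of a closed manifold of large reach, every part of which must carry mass.

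## 2 Problem Formulation and Results

### 2.1 Models of Data and Computation

Fix $d\ge1$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. The Euclidean norm is $|\cdot|$, and $Z$ is a standard Gaussian vector of the appropriate dimension.

Let $\mathcal M\subset\mathbb R^D$ be a smooth closed $d$-dimensional submanifold, not necessarily connected. Suppose its reach is at least $\tau$, so that its open normal bundle of radius $\tau$ is embedded. Let $P$ be a probability density on $\mathcal M$ with

$$1/N\le\tau^dP(x)\le N .$$

An observation is $Y=X+\xi$. Here $X$ has density $P$, and given $X$, the noise $\xi$ is the projection of $\sigma Z$ to the normal space at $X$. This is the strong variance condition of NSW. We write $\theta=\tau/\sigma$ and let $\mathcal P(D,N,\theta)$ be the resulting class of models. The parameters are known to the learner. To *learn the homology* is to output the groups $H_j(\mathcal M;\mathbb Z)$, up to isomorphism, with probability at least $2/3$ for every member of the class.

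The law $\mu$ of $Y$ is absolutely continuous. Indeed, on each normal fibre the Jacobian of $(x,\xi)\mapsto x+\xi$ is a polynomial equal to $1$ at the origin, so it is nonzero almost everywhere. We also use the volume estimate of [2, Lemma 5.3], which gives

$$\mathbb P(|X-x|<s)\ge c\,(s/\tau)^d/N\qquad(x\in\mathcal M,\ s\le\tau/2).\tag{1}$$

#### 2.1.1 Statistical Queries

A *statistical query* of arity $t$ and tolerance $\epsilon$ is a measurable function $\phi:(\mathbb R^D)^t\to[-1,1]$. It is answered by any number within $\epsilon$ of $\mathbb E\,\phi(Y_1,\dots,Y_t)$, where the $Y_i$ are independent observations. An algorithm chooses its queries adaptively, may compute freely between them, and must succeed for all valid answers.

The usual model [19] has $t=1$, and larger arity [20] only strengthens the algorithm. Tolerance $\epsilon$ is the accuracy obtained by averaging about $\epsilon^{-2}$ independent evaluations.

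### 2.2 Main Theorem

**Theorem 2.1 (Main Theorem)** *Let $N\ge C$ and $\theta\ge\log N$, and put*

$$\kappa=\frac{\log N}{\log\theta}.$$

*The following hold for the class $\mathcal P(D,N,\theta)$.*

1. *The homology can be learned from $CDN^3\log N$ samples.*
2. *The homology can be learned with $N^CD^{C(1+\kappa)}$ samples and arithmetic operations. The same algorithm can be run with that many statistical queries, of arity at most $N^C$ and tolerance $D^{-C(1+\kappa)}$.*
3. *If $\kappa\ge C$ and $D\ge\theta^C$, then any algorithm that learns the homology from statistical queries of arity at most $D^{1/4}$ and tolerance $D^{-c\kappa}$ needs at least $e^{\sqrt D/100}$ queries.*

Several comments are in order.

1. When a hypothesis of part 3 fails, the bound in part 2 is polynomial in $N$ and $D$. When $D\ge N^{4C}$, the algorithm of part 2 lies inside the model of part 3, so the exponent of $D$ in that model is $\Theta(\kappa)$. For smaller $D$, its final stage may use a larger arity than part 3 covers.

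2. If $\sigma=\tau D^{-\varepsilon}$, then $D^\kappa=N^{1/\varepsilon}$. So, as long as $\sigma\le\tau/\log N$, the exponent $1/2$ in the NSW noise condition can be replaced by any fixed $\varepsilon>0$ in polynomial time. Part 3 says that this is the limit. For example, take $N=D$ and $\log D\le\theta\le D^{o(1)}$. Polynomially many samples suffice, but polynomially many ordinary queries of inverse polynomial tolerance do not. For $d=0$ the same range is solvable in polynomial time [5].

3. The examples in part 3 also defeat polynomial tests of degree $\sqrt D$ on $D^{c\kappa}$ samples (Proposition 6.1). Both lower bounds are unconditional, but both concern restricted models. We do not prove hardness for arbitrary algorithms, and such models can miss efficient methods [21].

Call $(\mathcal M,P)$ in $\mathbb R^m$ *$k$-invisible* if, for $\sigma=1$, the observation $Y$ has the same moments as $Z$ up to degree $k$. Part 3 rests on the following result.

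**Theorem 2.2** *Let $\mathcal X$ be any smooth closed $d$-manifold, and let $\theta\ge k\ge k_0(\mathcal X)$. There is a $k$-invisible pair $(\mathcal M,P)$ in $\mathbb R^{2d+1}$ such that $\mathcal M$ is diffeomorphic to $\mathcal X$, has reach at least $\theta$, and lies in the ball of radius $\theta^C$ about the origin. The density $P$ is smooth and satisfies $\theta^{-Ck}\le P\le2$.*

Thus the obstruction is not confined to counting clusters. A sphere and a torus can both be made to look like one Gaussian blob, however small $\sigma/\tau$ is. The difficulty is caused by the *absence* of noise in the $d$ tangent directions. If that noise were restored, the covariance would be $\mathrm{Cov}(X)+\sigma^2I$, and principal components would locate the subspace containing $\mathcal M$.

The densities in Theorem 2.2 are far from uniform. If the noise may exceed the reach, the obstruction persists under uniform sampling.

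**Theorem 2.3** *Let $\mathcal X_0,\mathcal X_1$ be smooth closed $d$-manifolds and let $k\ge8$. They have embedded copies $\mathcal M_0,\mathcal M_1\subset\mathbb R^{2d+1}$ that are $k$-invisible with their uniform densities. Suppose one of the two is placed in $\mathbb R^D$ by an unknown linear isometry, and $\sigma=1$. As $D\to\infty$, $O(D)$ samples suffice to tell which was chosen, but at least $e^{\sqrt D/100}$ statistical queries of arity at most $D^{1/4}$ and tolerance $D^{-k/20}$ are needed.*

## 3 The Algorithmic Framework

Like NSW, we build a complex from a neighborhood graph on the data. The difference is that we first learn the norm in which neighbors are measured. For a large constant $C_0=C_0(d)$, set

$$Q=\min\Big\{N,\frac{\theta}{C_0\sqrt{\log N}}\Big\},\qquad r=\frac\tau Q,\qquad k=\Big\lceil\frac{4(d+2)\log N}{\log Q}\Big\rceil,$$

and let $\Gamma=2Q^{1/4}$ and $B=D^k$. Under the hypotheses of Theorem 2.1 we have $Q\ge\min\{N,\theta^{1/3}\}\ge10^6$. Hence $k\le C(1+\kappa)$.

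Let $\mathcal S$ be the convex set of linear functionals $\Lambda$ on homogeneous polynomials of degree $2k$ in $v\in\mathbb R^D$ such that

$$\Lambda(|v|^{2k})=1,\qquad \Lambda(q^2)\ge0\ \text{ for every homogeneous }q\text{ of degree }k.$$

Evaluation at any unit vector belongs to $\mathcal S$. For $\Lambda\in\mathcal S$ define

$$\|z\|_\Lambda=\Lambda\big(\langle z,v\rangle^{2k}\big)^{1/2k},\qquad \|z\|=\max\big\{\|z\|_\Lambda,\ |z|/\sqrt D\big\}.\tag{2}$$

Let $W=Y-Y'$ be the difference of two independent observations, and put $w=(r^2+|W|^2/D)^k$. For a sequence $I$ of indices, $v_I$ denotes the product of the corresponding coordinates of $v$.

1. Start with $\Lambda$ equal to evaluation at a unit vector.

2. Consider the polynomial
$$p_\Lambda(v)=\mathbb E\,\frac{\langle W,v\rangle^{2k}}{w+\|W\|_\Lambda^{2k}}=\sum_{I\in\{1,\dots,D\}^{2k}}\mathbb E\Big[\frac{W_I}{w+\|W\|_\Lambda^{2k}}\Big]v_I .$$
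Estimate each of its $B^2$ coefficients to within $1/(4B^2)$, obtaining $\hat p$.

3. Find $\Lambda'\in\mathcal S$ that maximizes $\Lambda'(\hat p)$ to within $1/4$. If $\Lambda'(\hat p)>3$, replace $\Lambda$ by $\Lambda+(\Lambda'-\Lambda)/(2B^2)$ and return to Step 2.

4. Otherwise fix the norm $\|\cdot\|$ in (2), and draw $n=N^{d+3}$ fresh observations (rounding up). Let $R_s$ be the clique complex of the graph joining $i$ and $j$ when $\|Y_i-Y_j\|\le s$.

5. For $0\le j\le d$, return the image of $H_j(R_{16r})\to H_j(R_{58\Gamma r})$.

### 3.1 Remarks on Implementation

Each integrand in Step 2 is bounded by $B$ in absolute value. The step therefore consists of queries of arity two and tolerance $1/(4B^3)$.

Step 3 is a semidefinite program of size $B^{O(1)}$. Its feasible set is bounded by Lemma 4.1 below, and integration over the unit sphere is an explicit strictly feasible point. It can be solved to the stated accuracy in time $B^{O(1)}$.

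Step 5 uses only simplices of dimension at most $d+1$. Smith normal form computations carry it out in time $N^C$.

## 4 Analysis of the Learning Procedure

### 4.1 Norms in Which the Noise Is Short

**Lemma 4.1** *Let $\Lambda\in\mathcal S$. Then $\|\cdot\|_\Lambda$ is a seminorm, $\|z\|_\Lambda\le|z|$, and $|\Lambda(v_I)|\le1$ for all $I$. Moreover, for every $x\in\mathcal M$,*

$$\mathbb P(\|\xi\|>r\mid X=x)\le N^{-d-4}.$$

PROOF: For $0<t<1$, the binary form

$$t^{1-2k}a^{2k}+(1-t)^{1-2k}b^{2k}-(a+b)^{2k}$$

is nonnegative by convexity, and is therefore a sum of squares. Substitute $a=\langle z,v\rangle$ and $b=\langle z',v\rangle$, apply $\Lambda$, and take the infimum over $t$. This gives the triangle inequality.

Next put $a=|z|^2|v|^2$ and $b=\langle z,v\rangle^2$. Each of $a$, $b$ and $a-b$ is a sum of squares in $v$. Hence so is $a^k-b^k=(a-b)\sum_ia^ib^{k-1-i}$, which gives $\|z\|_\Lambda\le|z|$.

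The numbers $\Lambda(v_J^2)$, with $J$ of length $k$, are nonnegative and sum to one. So $|\Lambda(v_I)|\le1$ by Cauchy–Schwarz.

Finally,

$$\mathbb E\|Z\|_\Lambda^{2k}=\Lambda\big(\mathbb E\langle Z,v\rangle^{2k}\big)=(2k-1)!!\le(2k)^k.$$

Adding independent tangential noise to $\xi$ produces $\sigma Z$. By Jensen's inequality, $\mathbb E\|\xi\|\le\sigma\mathbb E\|Z\|\le\sigma(\sqrt{2k}+1)$.

We have $k\le(d+3)\log N$ and $r\ge C_0\sigma\sqrt{\log N}$, so this mean is at most $r/2$ when $C_0$ is large. The norm is $1$-Lipschitz. Gaussian concentration bounds the probability in the statement by $e^{-r^2/8\sigma^2}\le N^{-d-4}$. $\square$

### 4.2 The Learned Norm Does Not Collapse the Manifold

**Lemma 4.2** *If the estimates in Step 2 are accurate, the loop stops after at most $4B^3$ updates. The resulting norm satisfies*

$$\mathbb E\Big(\frac{\langle W,v\rangle}{r+\|W\|}\Big)^{2k}\le8\qquad\text{for every unit vector }v.\tag{3}$$

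PROOF: The random variable $u_\Lambda=\|W\|_\Lambda^{2k}/w$ is linear in $\Lambda$ and lies in $[0,B]$. Thus the potential $F(\Lambda)=\mathbb E\log(1+u_\Lambda)$ lies in $[0,B]$. For all $\Lambda'\in\mathcal S$ we have

$$\Lambda'(p_\Lambda)=\mathbb E\frac{u_{\Lambda'}}{1+u_\Lambda},\qquad|\Lambda'(\hat p)-\Lambda'(p_\Lambda)|\le\frac14,$$

the second statement by Lemma 4.1.

Suppose an update occurs. Then $g=(u_{\Lambda'}-u_\Lambda)/(1+u_\Lambda)$ lies in $[-1,B]$ and has mean at least one. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the potential increases by

$$\mathbb E\log\Big(1+\frac g{2B^2}\Big)\ge\frac1{2B^2}-\frac1{4B^2}=\frac1{4B^2}.$$

This bounds the number of updates.

At termination, $\Lambda'(p_\Lambda)\le4$ for all $\Lambda'\in\mathcal S$. In particular $p_\Lambda(v)\le4$ on the unit sphere. Now use $w+\|W\|_\Lambda^{2k}\le2(r+\|W\|)^{2k}$. $\square$

Put $\alpha=N^{-d-2}$. By (1) and $Q\le N$, the point $X$ falls within distance $r$ of any given point of $\mathcal M$ with probability at least $\alpha$. Our choice of $k$ gives $\alpha^{-1/k}\le Q^{1/4}$.

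**Lemma 4.3** *A norm of the form (2) that satisfies (3) obeys*

$$\|x-x'\|\le|x-x'|\le\Gamma\,(\|x-x'\|+9r)\qquad(x,x'\in\mathcal M).$$

PROOF: The first inequality follows from Lemma 4.1. For the second we may assume $|x-x'|>4r$. Let $v=(x-x')/|x-x'|$. Consider the event that all six quantities

$$|X-x|,\quad|X'-x'|,\quad\|\xi\|,\quad\|\xi'\|,\quad|\langle\xi,v\rangle|,\quad|\langle\xi',v\rangle|$$

are at most $r$. By Lemma 4.1, applied both to $\Lambda$ and to evaluation at $v$, this event has probability at least $\alpha^2/2$. On it, $\langle W,v\rangle\ge|x-x'|-4r$ and $\|W\|\le\|x-x'\|+4r$. Hence (3) gives

$$\frac{|x-x'|-4r}{\|x-x'\|+5r}\le\Big(\frac{16}{\alpha^2}\Big)^{1/2k}\le\Gamma.\qquad\square$$

### 4.3 Recovering the Homology

We use the following result of [2, Proposition 3.1]. If a finite subset of $\mathcal M$ is $s/2$-dense and $s<\sqrt{3/5}\,\tau$, then the union of the open $s$-balls about its points deformation retracts to $\mathcal M$.

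PROOF OF THEOREM 2.1, PART 2: Write the observations of Step 4 as $Y_i=X_i+\xi_i$. They are independent of the learned norm. By Lemma 4.1, all $\|\xi_i\|\le r$, except with probability $2/N$.

A maximal $2r$-separated subset of $\mathcal M$ has at most $1/\alpha$ points. Each of them has some $X_i$ within distance $r$, except with total probability $\alpha^{-1}e^{-\alpha n}\le N^{d+2}e^{-N}$. So with probability at least $0.9$ the $X_i$ are $3r$-dense and, by Lemma 4.3,

$$\|Y_i-Y_j\|\le|X_i-X_j|+2r,\qquad|X_i-X_j|\le\Gamma(\|Y_i-Y_j\|+11r).$$

Let $\check C_s$ be the nerve of the open Euclidean $s$-balls about the unobserved points $X_i$. Its simplices have diameter at most $2s$, and every subset of diameter less than $s$ is a simplex. The two inequalities therefore give

$$\check C_{7r}\subset R_{16r}\subset\check C_{28\Gamma r}\subset R_{58\Gamma r}\subset\check C_{70\Gamma^2r}.$$

We have $70\Gamma^2r=280\,\tau/\sqrt Q<\tau/2$. By the quoted result and the functorial nerve theorem [15], the three nerves have the homology of $\mathcal M$, and the inclusions between them induce isomorphisms.

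It follows that $H_j(R_{16r})\to H_j(\check C_{28\Gamma r})$ is surjective and $H_j(\check C_{28\Gamma r})\to H_j(R_{58\Gamma r})$ is injective. The image returned in Step 5 is thus isomorphic to $H_j(\mathcal M)$.

By Lemma 4.2 and Hoeffding's inequality, $B^{O(1)}$ samples make all the estimates accurate with probability $0.99$. Together with Section 3.1, this gives the stated cost.

To run Steps 4 and 5 with statistical queries, fix a canonical encoding of the output groups. Query each of its at most $N^C$ bits as a $\pm1$-valued function of $(Y_1,\dots,Y_n)$. Each mean has the correct sign and absolute value at least $0.8$. $\square$

The proof needs only that $N$ is large and $Q\ge10^6$. It therefore also gives running time $N^CD^{C\log N}$ whenever $\theta\ge C\sqrt{\log N}$.

### 4.4 Learning with Unlimited Computation

PROOF OF THEOREM 2.1, PART 1: Let $s=\tau/32$. By (1), each ball of radius $s/2$ centered on a manifold in the class has $P$-mass at least $\beta=c/N$. Each such manifold therefore has an $s$-net of at most $J=\lfloor1/\beta\rfloor$ points.

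Suppose two members $\mathcal M,\mathcal M'$ are within Hausdorff distance $\tau/4$. Writing closed neighborhoods as superscripts, we have

$$\mathcal M\subset(\mathcal M')^{\tau/4}\subset\mathcal M^{\tau/2}\subset(\mathcal M')^{3\tau/4}.$$

Both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion is then an isomorphism on homology, so $\mathcal M$ and $\mathcal M'$ have the same homology.

If their homologies differ, we may therefore assume that some $x\in\mathcal M$ is farther than $\tau/4$ from $\mathcal M'$. Let $A$ be the set of points at least as close to $x$ as to every point $q$ of an $s$-net of $\mathcal M'$. This is an intersection of at most $J$ halfspaces.

A point within $s$ of $x$ or of $q$ is at distance at least $3\tau/32$ from their bisector. The noise carries it across with probability at most $\delta=e^{-\theta^2/250}\le\beta/4$. Hence the two laws satisfy

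$$\mu(A)-\mu'(A)\ge\beta(1-J\delta)-\delta\ge\beta/2 .$$

Intersections of $J$ halfspaces have VC dimension $O(DJ\log(J+1))$ [22]. So $CDN^3\log N$ samples estimate all their probabilities to within $\beta/10$, with probability $0.9$.

Fix a countable subfamily of the class that is dense in total variation. Choose a member that fits these empirical probabilities to within $\beta/5$, and output its homology. Its probabilities differ from the true ones by less than $\beta/2$, so the output is correct. $\square$

## 5 Construction of Invisible Manifolds

From now on $\sigma=1$ and $m=2d+1$, and $k$ denotes the number of moments to be matched. For signed measures, $\nu\equiv\nu'$ means that they have the same moments of all degrees $0,\dots,k$. Let $\gamma_q$ be the law of $q+Z$ in $\mathbb R^m$, and let $\varphi$ be the standard Gaussian density on $\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$.

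### 5.1 A Tree of Flat Pieces

For a spacing $h\ge1$ and $0\le i\le m$, put

$$S_i=\{h,2h,\dots,(k+1)h\}^i\times\{0\}^{m-i}.$$

These sets are disjoint and form the levels of a tree rooted at the origin. The children of $p\in S_{i-1}$ are the points $p+jhe_i$ with $1\le j\le k+1$.

**Lemma 5.1** *Let $\theta\ge k\ge k_0(\mathcal X)$. For some $h\le\theta^C$ there is a copy $\mathcal M\subset\mathbb R^m$ of $\mathcal X$, with reach at least $\theta$ and volume at most $\theta^C$, lying in the ball of radius $\theta^C$ about the origin. For each $1\le i\le m$ and $p\in S_{i-1}$, it contains a flat $d$-disc of radius $2\sqrt d\,\theta$ that is centered at $p$ and has $e_i$ as a tangent vector. These discs are disjoint.*

PROOF: First take $h=1$. Let $e$ be the unit vector proportional to $(1,k+2,\dots,(k+2)^{m-1})$. By uniqueness of expansions in base $k+2$, the numbers $t_p=\langle p,e\rangle$, for $p\in S_0\cup\dots\cup S_{m-1}$, differ pairwise by at least $\delta=(k+2)^{-m}$.

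Embed $\mathcal X$ in $\mathbb R^m$ by Whitney's theorem and flatten it near one point. After a similarity of ratio $O_{\mathcal X}(k)$, it has reach at least one and contains a flat disc of radius $m(k+2)$, centered at the origin and tangent to $e$. Apply the shear

$$z\mapsto z+\sum_p\chi\big(3(\langle z,e\rangle-t_p)/\delta\big)\,(p-t_pe).$$

It preserves $\langle z,e\rangle$, so its inverse is obtained by changing the sign of the sum. On the slab $|\langle z,e\rangle-t_p|\le\delta/6$ it is the translation taking $t_pe$ to $p$. The image therefore contains a flat disc of radius $\delta/6$ about each $p$, tangent to $e$.

For $p\in S_{i-1}$ choose a skew matrix $\Omega_p$ of norm at most $\pi$ with $\exp(\Omega_p)e=e_i$. In the ball of radius $1/3$ about $p$, apply the twist

$$z\mapsto p+\exp\big(\chi(3|z-p|)\,\Omega_p\big)(z-p).$$

It is inverted by negating $\Omega_p$, and it rotates the small disc rigidly into the required position.

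Let $\Phi$ be the composite of the shear and the twists. The first two derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by $k^C$. By Federer's criterion [23, Theorem 4.18], a submanifold has reach at least $\tau$ exactly when $\mathrm{dist}(y-x,T_x)\le|y-x|^2/2\tau$ for all its points $x,y$, where $T_x$ is the tangent space. Taylor's formula now gives

$$\mathrm{dist}\big(\Phi y-\Phi x,\ d\Phi_x(T_x)\big)\le k^C|y-x|^2\le k^{C'}|\Phi y-\Phi x|^2.$$

So the image has reach at least $k^{-C}$. For $k\ge k_0(\mathcal X)$ its radius and volume are at most $k^C$. Dilate by $h=k^C\theta$ with $C$ large, and use $k\le\theta$. $\square$

### 5.2 Imitating Negative Weights

The next lemma says that a nonnegative function on a segment can imitate a Gaussian mixture in which the distant components have small weights of either sign.

**Lemma 5.2** *Let $\eta=\theta^{-C_1k}$, where $C_1=C_1(d)$ is sufficiently large. If $|c_1|,\dots,|c_{k+1}|\le\eta$, there is a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-\theta,\theta]$, with*

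$$\psi(t)\,dt\equiv\Big(\varphi(t)-\sum_{j=1}^{k+1}c_j\varphi(t-jh)\Big)dt .$$

PROOF: We look for $\psi(t)=\chi(t/\theta)\varphi(t)+\chi(t)q(t)$, with $q$ a polynomial of degree at most $k$. The conditions are, for $0\le i\le k$,

$$\int t^i\chi(t)q(t)\,dt=\int t^i\big(1-\chi(t/\theta)\big)\varphi(t)\,dt-\sum_jc_j\,\mathbb E(jh+Z)^i .$$

By Cauchy–Schwarz, the first term on the right is at most $2(2k)^{k/2}e^{-\theta^2/16}$ in absolute value. This is at most $k^{-k}$, since $\theta\ge k\ge k_0$. The second term is at most $\eta\,\theta^{Ck}\le k^{-k}$.

The matrix $\big(\int t^{i+j}\chi\big)_{0\le i,j\le k}$ has smallest eigenvalue at least $e^{-Ck}$. Indeed, its quadratic form dominates $\int_{-1/2}^{1/2}q^2$, and the orthonormal Legendre polynomials of degree at most $k$ on that interval have coefficients bounded by $e^{Ck}$.

So the system has a solution with $|q|\le e^{Ck}k^{-k}\le\varphi(1)$ on $[-1,1]$. It follows that $0\le\psi\le1$. $\square$

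### 5.3 Cancellation Along the Tree

PROOF OF THEOREM 2.2: Take $\mathcal M$ from Lemma 5.1. For a function $f\ge0$ on $\mathcal M$, let $\nu[f]$ be the measure obtained by adding normal noise to $f\,d\mathrm{vol}$. It is linear in $f$.

*One flat piece.* Let $p\in S_{i-1}$ and $|c_j|\le\eta$. Use orthonormal coordinates $s_1,\dots,s_d$ on the disc at $p$, with the first axis along $e_i$. Define

$$f_p(s)=\psi(s_1)\,\psi_0(s_2)\cdots\psi_0(s_d),$$

where $\psi$ is given by Lemma 5.2 and $\psi_0$ is the function for zero coefficients. Extended by zero, $f_p$ is smooth on $\mathcal M$. Since the disc is flat, $\nu[f_p]$ is the product of $f_p(s)\,ds$ and a standard Gaussian on the normal space. Comparing moments factor by factor gives

$$\nu[f_p]\equiv\gamma_p-\sum_jc_j\,\gamma_{p+jhe_i}.\tag{4}$$

*The volume measure.* Let $\ell_q$, for $q\in S_m$, be the tensor product Lagrange polynomials of the grid $S_m$. If $F$ is a polynomial of degree at most $k$, then so is $G(z)=\mathbb EF(z+Z)$. The inversion formula for Gaussian smoothing gives

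$$F(y)=\mathbb E\,G(y+\mathrm iZ)=\sum_qG(q)\,\mathbb E\,\ell_q(y+\mathrm iZ).$$

Since $G(q)=\int F\,d\gamma_q$, integration against $\nu[1]$ yields

$$\nu[1]\equiv\sum_{q\in S_m}b_q\gamma_q,\qquad b_q=\int\mathbb E\,\ell_q(y+\mathrm iZ)\,d\nu[1](y)\in\mathbb R.\tag{5}$$

We have $|\ell_q(z)|\le(|z|+\theta^C)^{mk}$ on $\mathbb C^m$, and $\mathcal M$ has radius and volume at most $\theta^C$. Hence $|b_q|\le\theta^{Ck}$. Choose $C_1$ so large that also $|b_q|\le1/\eta$.

*The sum.* For $p\in S_{i-1}$ with $i<m$, take all $c_j=\eta$. For $p\in S_{m-1}$, take $c_j=\eta^2b_{p+jhe_m}$. Set

$$P=\eta^{m+1}+\sum_{i=1}^m\eta^{i-1}\sum_{p\in S_{i-1}}f_p .$$

Write $G_i=\sum_{p\in S_i}\gamma_p$. By (4) and (5),

$$\nu[P]\equiv\eta^{m+1}\nu[1]+\sum_{i=1}^{m-1}\big(\eta^{i-1}G_{i-1}-\eta^iG_i\big)+\big(\eta^{m-1}G_{m-1}-\eta^{m+1}\nu[1]\big)=\gamma_0 .$$

The moment of degree zero shows that $P$ is a probability density. The discs are disjoint, so $\eta^{m+1}\le P\le2$. $\square$

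### 5.4 Uniform Densities

**Lemma 5.3** *For every $k$, every smooth closed $d$-manifold has a copy in $\mathbb R^m$ that is $k$-invisible with its uniform density. The copy can be made to contain a point arbitrarily far from the origin.*

PROOF: Let $\mathcal V$ be the space of polynomials $F$ of degree at most $k$ with $\mathbb EF(Z)=0$. For a point $z$ and a $d$-dimensional linear subspace $T$, define $\Psi(z,T)\in\mathcal V^*$ by

$$\Psi(z,T)F=\mathbb E\,F(z+\Pi_{T^\perp}Z),$$

where $\Pi$ denotes orthogonal projection. We need an embedding with $\int_{\mathcal M}\Psi(x,T_x)\,d\mathrm{vol}=0$.

The vectors $\Psi(z,T)$ positively span $\mathcal V^*$. Otherwise some nonzero $F\in\mathcal V$ has $\Psi(z,T)F\ge0$ for all $z$ and $T$. The standard Gaussian average of this quantity over $z\in T$ is $\mathbb EF(Z)=0$, so it vanishes for all $z\in T$. Averaging with another center gives $\mathbb EF(z+Z)=0$ for $z\in T$. Since $d\ge1$, every $z$ lies in some $T$. Hence $F=0$, a contradiction.

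Choose finitely many $\Psi_j=\Psi(z_j,T_j)$ that positively span. This is an open condition, so we may take the $z_j$ distinct. On a small closed ball about $0\in\mathcal V^*$ there are then strictly positive affine functions $a_j$ with $\sum_ja_j(y)\Psi_j=y$.

For each $j$ choose orthonormal vectors $n_j,u_1,\dots,u_d$ such that $T_j$ is spanned by $n_j,u_2,\dots,u_d$. Embed the manifold so that near $z_j$ it is the flat piece $\{z_j+\sum_i s_iu_i\}$, and so that it passes through a further distant point. Replace each flat piece by the graph of

$$s\mapsto\varepsilon\,a_j(y)\,\chi(|s|/\varepsilon)\sin(\lambda s_1)\,n_j .$$

For small $\varepsilon$ and all $\lambda$, this gives an embedded copy $\mathcal M_y$ depending continuously on $y$.

Fix $\varepsilon$ and let $\lambda\to\infty$. The volume element of the graph, divided by $\lambda$, is $\varepsilon a_j(y)\chi(|s|/\varepsilon)|\cos\lambda s_1|+O(1/\lambda)$. Its tangent plane tends to $T_j$ uniformly wherever $\chi(|s|/\varepsilon)|\cos\lambda s_1|\ge\lambda^{-1/2}$, and the rest of $\mathcal M_y$ has volume $o(\lambda)$. The graph stays within $O(\varepsilon)$ of $z_j$. So with $c_\chi=\frac2\pi\int\chi(|s|)\,ds$,

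$$\frac1{c_\chi\lambda\varepsilon^{d+1}}\int_{\mathcal M_y}\Psi(x,T_x)\,d\mathrm{vol}=y+O(\varepsilon)+o(1),$$

uniformly in $y$. Take $\varepsilon$ small and then $\lambda$ large. By Brouwer's fixed point theorem, the left side vanishes for some $y$. $\square$

## 6 Analysis of a Randomly Placed Manifold

### 6.1 From Moments to Lower Bounds

Let $(\mathcal M,P)$ be $k$-invisible in $\mathbb R^m$, with noisy law $\nu$. For a linear isometry $U:\mathbb R^m\to\mathbb R^D$, let $\mu_U$ be the noisy law of the embedded manifold $U\mathcal M$. It is the product of $\nu$ on the range of $U$ and a standard Gaussian on the complement. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and choose $U$ uniformly at random.

The hotspots noticed by NSW can prevent the density of $\nu$ from being square integrable, so the argument of [16] does not apply directly. We give a self-contained proof of what we need; compare [17].

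**Proposition 6.1** *Suppose $\mathcal M$ lies in the ball of radius $L$ about the origin, where $8\le k\le L\le D^{1/20}$ and $D\ge C$.*

*(i) For $t\le D^{1/4}$ and any measurable $\phi:(\mathbb R^D)^t\to[-1,1]$,*
$$\mathbb P_U\Big(\big|\mathbb E_{\mu_U^t}\phi-\mathbb E_{\gamma^t}\phi\big|>D^{-k/20}\Big)\le e^{-\sqrt D/50}.$$

*(ii) For $n\le D^{k/20}$ and any polynomial $f$ of degree at most $\sqrt D$ on $(\mathbb R^D)^n$,*
$$\big|\mathbb E_U\mathbb E_{\mu_U^n}f-\mathbb E_{\gamma^n}f\big|^2\le D^{-k/16}\,\mathrm{Var}_{\gamma^n}f .$$

PROOF: Let $U,V$ be independent. Let $\rho_1,\dots,\rho_m$ be the singular values of $\Sigma=U^{\mathsf T}V$. Put $\rho=\max_i\rho_i$ and $\Delta=\prod_i(1-\rho_i^2)\le e^{-\rho^2}$.

The variable $\Delta$ has Wilks' distribution: it is distributed as a product of independent Beta variables with parameters $\big(\frac{D-m-i+1}2,\frac m2\big)$, for $1\le i\le m$ [24]. A Beta$(p,q)$ variable has $(-s)$th moment $\frac{\Gamma(p-s)\Gamma(p+q)}{\Gamma(p)\Gamma(p+q-s)}$, where $\Gamma$ is here the gamma function. Taking $s=D/8$ gives

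$$\mathbb E\,e^{D\rho^2/8}\le\mathbb E\,\Delta^{-D/8}\le C.\tag{6}$$

We estimate the correlation

$$K(U,V)=\int\frac{d\mu_U}{d\gamma}\frac{d\mu_V}{d\gamma}\,d\gamma$$

in two ways. Under $\gamma$, the vectors $U^{\mathsf T}y$ and $V^{\mathsf T}y$ are standard Gaussians with cross-covariance $\Sigma$. So $K$ is the integral against $\nu\otimes\nu$ of Mehler's kernel. In the singular bases of $\Sigma$, this kernel is

$$\Delta^{-1/2}\exp\sum_i\frac{2\rho_iz_iz_i'-\rho_i^2(z_i^2+z_i'^2)}{2(1-\rho_i^2)}=\sum_{j\ge0}\frac1{j!}\big\langle\mathrm{He}_j(z),\Sigma^{\otimes j}\mathrm{He}_j(z')\big\rangle,$$

where $\mathrm{He}_j(z)=\mathbb E(z+\mathrm iZ)^{\otimes j}$ is the Hermite tensor.

The left side is at most $\Delta^{-1/2}e^{(|z|^2+|z'|^2)/4}$. Also $\int e^{|z|^2/4}d\nu\le e^{L^2}\mathbb E\,e^{|Z|^2/3}$. Hence

$$K\le3^me^{2L^2}\Delta^{-1/2}.\tag{7}$$

Let $K_j$ be the integral of the $j$th term on the right. Invisibility gives $K_j=0$ for $1\le j\le k$. For every $j\ge1$ we have $\int|\mathrm{He}_j|\,d\nu\le(L+2\sqrt{m+j})^j$. Using $j!\ge(j/e)^j$, we get

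$$|K_j|\le(CL^2\rho)^j.\tag{8}$$

If $\rho\le D^{-1/4}$, then $CL^2\rho\le D^{-1/8}$. The same absolute bounds justify termwise integration, and so $|K-1|\le2D^{-(k+1)/8}$.

*Proof of (i).* Put $\epsilon=D^{-k/20}$. When $\rho\le D^{-1/4}$ we have $|K^t-1|\le4D^{-(k-1)/8}\le\epsilon^2/2$. When $\rho>D^{-1/4}$ we have $\Delta^{-t/2}\le\Delta^{-D/8}e^{-\sqrt D/16}$. Since $tL^2\le D^{7/20}$, the bounds (6) and (7) give

$$\mathbb E\big[K^t;\ \rho>D^{-1/4}\big]\le e^{-\sqrt D/20}.$$

Let $A$ be the set of $U$ with $\mathbb E_{\mu_U^t}\phi-\mathbb E_{\gamma^t}\phi>\epsilon$, and suppose it has probability $p>0$. Let $g$ be the average of $d\mu_U^t/d\gamma^t$ over $U\in A$. By Cauchy–Schwarz and Tonelli's theorem,

$$\epsilon^2\le\mathbb E_{\gamma^t}(g-1)^2=\mathbb E[K^t\mid U,V\in A]-1\le\frac{\epsilon^2}2+p^{-2}e^{-\sqrt D/20}.$$

Thus $p\le\sqrt2\,\epsilon^{-1}e^{-\sqrt D/40}$. Apply the same bound to $-\phi$, and use $k\le D^{1/20}$.

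*Proof of (ii).* Expand $f$ in the orthonormal Hermite basis of $L^2(\gamma^n)$. By Cauchy–Schwarz, it suffices to bound the sum of the squared means, under $\mathbb E_U\mu_U^n$, of the basis elements of degrees $1,\dots,\lfloor\sqrt D\rfloor$.

The mean of the Hermite tensor under $\mu_U$ is $U^{\otimes j}\int\mathrm{He}_j\,d\nu$. The contribution of degree $s$ is therefore the expected coefficient of $x^s$ in the formal series $(1+\sum_{j>k}K_jx^j)^n$. It vanishes for $1\le s\le k$. By (8), it is at most $A_s\,\mathbb E(CL^2\rho)^s$, where $A_s$ is the coefficient of $x^s$ in $(1+\sum_{j>k}x^j)^n$.

Evaluating this last series at $x=D^{-1/16}$ gives $A_s\le eD^{s/16}$. From (6) we have $\mathbb E\rho^s\le(C\sqrt{s/D})^s$, so $\mathbb E(CL^2\rho)^s\le D^{-s/8}$ for $s\le\sqrt D$. The total is at most $e\sum_{s>k}D^{-s/16}\le D^{-k/16}$. $\square$

### 6.2 Putting the Pieces Together

Suppose two pairs satisfy Proposition 6.1, and one of them, chosen by a fair coin, is placed in $\mathbb R^D$ at random. Answer each query by its mean under $\gamma$ whenever that answer is valid.

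Fix the random choices of an algorithm that makes at most $e^{\sqrt D/100}$ queries. The Gaussian answers determine a single sequence of queries. By part (i), all these answers are valid except with probability $e^{-\sqrt D/100}$. So the algorithm identifies the chosen pair with probability at most $1/2+e^{-\sqrt D/100}<2/3$.

PROOF OF THEOREM 2.1, PART 3: Rescale so that $\sigma=1$ and $\tau=\theta$. Apply Theorem 2.2 to $S^d$ and to $S^d\sqcup S^d$, with $k=\lfloor c\kappa\rfloor$. (For $d\ge2$ the second manifold may be replaced by a torus.)

If $c$ is small and $\kappa$ is large, then $k_0\le k\le\log N\le\theta$, and

$$1/N\le\theta^{-Ck}\le\tau^dP\le2\theta^d\le N.$$

Every isometric placement of either pair therefore lies in $\mathcal P(D,N,\theta)$. The hypothesis on $D$ lets us take $L=\theta^C\le D^{1/20}$. The two manifolds have different homology, so the preceding argument gives the claim, with a smaller $c$. $\square$

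PROOF OF THEOREM 2.3: Choose $\mathcal M_0$ and then $\mathcal M_1$ by Lemma 5.3, so that the numbers $L_i=\max_{x\in\mathcal M_i}|x|$ satisfy $L_1\ge L_0+2$. The lower bound follows from the same argument.

For the upper bound, let $F_i(u)$ be the supremum of $\mathbb P(\langle Y,v\rangle>u)$ over unit vectors $v$, when the data come from $\mathcal M_i$. It depends neither on the placement nor on $D>m$. For $u>L_0$ we have $F_0(u)\le\mathbb P(Z>u-L_0)$.

At a point of $\mathcal M_1$ farthest from the origin, the radial direction is normal. The points of $\mathcal M_1$ within $1/u$ of it have mass of order $u^{-d}$, and their noise has variance $1-O(u^{-2})$ in that direction. So for large $u$, the value $F_1(u)$ is at least a constant times $u^{-d}\,\mathbb P(Z>u-L_1+1)$, which eventually exceeds $F_0(u)$.

Fix such a $u$. Halfspaces have VC dimension $D+1$, so $O(D)$ samples estimate all their probabilities to within $(F_1(u)-F_0(u))/3$. This distinguishes the two cases. $\square$

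## 7 Conclusions

The analogy between mixtures of Gaussians and manifolds with normal noise holds for sample complexity and breaks down for computation in the models studied here. At noise a logarithmic factor below the reach, the data determine the topology at a cost linear in the ambient dimension. Extracting it costs a power of that dimension, with exponent of order $\log N/\log(\tau/\sigma)$. The reason is that a flat piece of a manifold can act as a mixture with negative weights, which a finite set of means cannot do.

Our arguments leave two points unsettled. They do not derive the lower bound for arbitrary algorithms from a standard complexity assumption. They also do not give the exponent when the density is nearly uniform and the noise is well below the reach.
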